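\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm,algorithm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}

\title{\bf Margin-Adaptive Oracle Rates for High-Dimensional Penalized Bernstein Support Vector Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent The Bernstein support vector machine (BernSVM) replaces the hinge loss by a $C^2$ spline. Its known error bound is $\sqrt{s\log(p)/n}$, for the Lasso as well as for SCAD and MCP. We determine the optimal rate as a function of the population margin $m=1/\|\bb^\star\|_2$, down to the separable case $m=0$. After $O(\log\log(np))$ steps of a local linear approximation tuned by the fitted margin, the direction of the classifier is estimated with error of order
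$$\sqrt{m\,s\log(ep/s)/n}+s\log(ep/s)/n .$$
If the active coordinates exceed a constant times this quantity divided by $\sqrt s$, the error drops to the oracle rate $\sqrt{ms/n}+s/n$. Both rates, and the threshold between them, are optimal up to constants. They follow from one oracle inequality, which needs neither a link function nor a Gaussian design, allows approximate sparsity, and is uniform in the smoothing parameter, the hinge loss included. Under the same assumptions the Lasso can be much slower. On a design where our estimator has error $O(s/n)$, the Lasso BernSVM has error at least of order $(s/n)^{1/3}/\log p$ for every value of its tuning parameter.
\end{abstract}
{\bf Keywords}: SVM, Classification, Local linear approximation, Oracle inequality, Minimax rate.

\section{Introduction}

The support vector machine (SVM) of \citet{cortes} fits a linear classifier by minimizing the hinge loss. When the number $p$ of predictors exceeds the sample size $n$ and only $s$ of them matter, a sparsity penalty is added. To make this problem easier to solve, \citet{kmo} introduced the BernSVM, in which the corner of the hinge is replaced by a quartic polynomial. Their main result is an $\ell_2$ error bound of order $\sqrt{s\log(p)/n}$ for the weighted Lasso. They obtain the same order for SCAD and MCP computed by the local linear approximation (LLA) of \citet{zouli}.

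Related bounds exist for other losses. \citet{peng} obtain this rate for the $\ell_1$ SVM, and \citet{dedieu} and \citet{acl} replace $\log p$ by $\log(ep/s)$ for Lipschitz losses. Oracle properties of non-convex penalties are proved by \citet{zwwl} for the SVM and by \citet{twz} for smoothed quantile regression. All these results treat the curvature of the risk at its minimizer $\bb^\star$ as a constant. However, only the observations near the decision boundary create curvature. As the label noise decreases, the margin $m=1/\|\bb^\star\|_2$ shrinks and the curvature vanishes. For separable classes $\bb^\star$ need not exist at all.

The small-noise regime has been studied mainly through parametric models. Logistic regression without sparsity is treated by \citet{kvdg}, \citet{hsu} and \citet{clm}. For sparse vectors, the closest result is that of \citet{mm}; see also \citet{chenm}. They show that binary iterative hard thresholding attains the first rate of our abstract up to logarithmic factors, with $m$ the noise level, when the covariates are standard Gaussian and the labels follow a logistic or probit model. Sparse halfspaces under isotropic log-concave designs are learned, with polylogarithmic losses, by \citet{czhang} and \citet{shen}. On the negative side, the hard-margin $\ell_1$ SVM has error of order $n^{-1/3}$, up to logarithms, on noiseless Gaussian data \citep{cklv,sdy}.

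Motivated by this gap, we keep the model-free target of \citet{kmo} and prove an oracle inequality that holds uniformly for $0\le m\le K$. For $m$ of order one it improves their rate to $\sqrt{s\log(ep/s)/n}$, and to $\sqrt{s/n}$ for strong signals. For small $m$ the gain is polynomial, and the error can be as small as $s/n$. Compared with \citet{mm}, we need neither a Gaussian design nor a link function, we lose no logarithm, and we go below the worst-case rate as soon as the signal strength permits it. To our knowledge, no efficient classifier was known to attain the oracle rate at the optimal signal strength throughout this range of noise levels. The corresponding transition in the Gaussian sequence model is due to \citet{ndaoud}.

Section \ref{s2} rewrites the loss in terms of the margin and describes the algorithm. Section \ref{s3} gives the upper bounds, first for the weighted Lasso and then for non-convex penalties, followed by the lower bounds. Section \ref{s4} verifies the assumptions on examples, and Section \ref{s5} is a discussion. The longer proofs are in the Appendix.

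\section{The penalized BernSVM with adaptive tuning}\label{s2}

Let $(y_i,\bx_i)$, $i=1,\dots,n$, be independent copies of $(y,\bx)\in\{-1,1\}\times\mathbb R^p$, with $p\ge2$ and $\E\|\bx\|_2<\infty$. Put $\bz=y\bx$, and write $\PP_n$ for the sample average, $t_+=\max(t,0)$ and $t_-=(-t)_+$. As in the theory of \citet{kmo}, there is no intercept.

\subsection{The BernSVM loss function and the margin}

For $\delta>0$, the BernSVM loss $B_\delta$ is the $C^2$ function which equals $(1-t)_+$ for $|t-1|>\delta$ and satisfies
$$B_\delta''(t)=\frac{3}{4\delta^3}\{\delta^2-(1-t)^2\}_+ .$$
We set $B_0(t)=(1-t)_+$ and allow any $\delta\in[0,2]$. Let $T$ be a random variable with density $B_\delta''$, independent of the data, with $T=1$ if $\delta=0$. Then $|T|\le3$, $\E T=1$ and $\PP(T\ge1)\ge1/2$. For $b\ge 0$ define
$$\rho_b(t)=\E_T(bT-t)_+ .$$

\begin{proposition}\label{p1}
We have $\rho_b(t)=bB_\delta(t/b)$ for $b>0$. For all $b,b'\ge0$,
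$$(b-t)_+\le\rho_b(t)\le(3b-t)_+,\qquad |\rho_b(t)-\rho_{b'}(t)|\le3|b-b'| .$$
\end{proposition}
\begin{proof}
For $\delta>0$, the functions $\rho_1$ and $B_\delta$ have the same second derivative and vanish for large $t$, so they coincide. This is also true for $\delta=0$. The identity follows by homogeneity. The inequalities follow from Jensen's inequality and $|T|\le3$.
\end{proof}

Thus the BernSVM is a density-convoluted SVM in the sense of \citet{wzgz}. Let $\R(\bb)=\E B_\delta(\bz^\top\bb)$ and $\R^\star=\inf\R$. We assume that one of the following holds.
\begin{itemize}
\item The risk has a minimizer $\bb^\star\ne\bm0$. We put $m=1/\|\bb^\star\|_2$ and $\bt=m\bb^\star$.
\item There is a unit vector $\bt$ with $\bz^\top\bt>0$ almost surely. We put $m=0$; here $\R^\star=0$.
\end{itemize}
With $u=\bz^\top\bt$, we have $\E\rho_m(u)=m\R^\star$ in both cases. The error of $\bb\neq\bm0$ is measured by
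$$\err(\bb)=\max\Big\{\Big\|\frac{\bb}{\|\bb\|_2}-\bt\Big\|_2,\ \Big|\frac1{\|\bb\|_2}-m\Big|\Big\}.$$
If $m>0$ and $\err(\bb)\le m/2$, the triangle inequality gives
\begin{equation}\label{coef}
\|\bb-\bb^\star\|_2\le 2(1+m)m^{-2}\err(\bb).
\end{equation}
So, for $m$ of order one, our bounds apply to the error studied by \citet{kmo}.

Every $\bb$ with $\bt^\top\bb>0$ can be written in a unique way as
\begin{equation}\label{coord}
\bb=(\bt+\bv)/b,\qquad b>0,\quad \bv\perp\bt,
\end{equation}
and then $bB_\delta(\bz^\top\bb)=\rho_b(u+\bz^\top\bv)$. We write $h=h(b,\bv)=|b-m|+\|\bv\|_2$. Using the margin as a variable is an idea of the $\nu$-SVM \citep{nusvm}. Its benefit here is that the separable case becomes the finite point $(b,\bv)=(0,\bm0)$.

\subsection{Local linear approximation algorithm tuned by the margin}

For $\lambda>0$ and $\bW=\mathrm{diag}(w_1,\dots,w_p)$ with $w_j\in[0,1]$, consider
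\begin{equation}\label{obj}
L(\bb)=\frac1n\sum_{i=1}^nB_\delta(y_i\bx_i^\top\bb)+\lambda\|\bW\bb\|_1 .
\end{equation}
We call $\hat\bb$ an \emph{approximate minimizer} if $L(\hat\bb)\le\inf L+1/n$. The problem is convex, and it is a linear program when $\delta=0$.

Let $P_\tau$ be the SCAD penalty ($a>2$) or the MCP penalty ($a>1$) at level $\tau$. Then $P'_\tau(t)/\tau=\omega(t/\tau)$, with $\omega(t)=\min\{1,(a-t)_+/(a-1)\}$ or $\omega(t)=(1-t/a)_+$. We only use that
\begin{equation}\label{omega}
0\le\omega\le1,\qquad \omega\ge1/2\ \text{ on }[0,1/2],\qquad \omega=0\ \text{ on }[a,\infty).
\end{equation}
Fix $s\in\{1,\dots,p\}$ and $\xi\in(0,1)$, and put
$$\Delta=\frac{s\log(ep/s)+\log(1/\xi)}{n},\qquad \Delta_0=\frac{s+\log(1/\xi)}{n}.$$

\begin{algorithm}[H]
\begin{enumerate}
\item Fix a constant $A$. Set $\hat\bt^{(0)}=\bm0$, $m_0=0$ and $\eps_0=1$.
\item For $l=1,2,\dots$:
\begin{enumerate}
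\item Set $\mu_l=A\sqrt{(m_{l-1}+\eps_{l-1})\Delta}$, $\lambda_l=\mu_l/\sqrt s$ and $\tau_l=\eps_{l-1}/\sqrt s$.
\item Compute an approximate minimizer $\hat\bb^{(l)}$ of \eqref{obj} with $\lambda=\lambda_l$ and $w_j=\omega(|\hat\theta^{(l-1)}_j|/\tau_l)$.
\item Set $m_l=1/\|\hat\bb^{(l)}\|_2$, $\hat\bt^{(l)}=m_l\hat\bb^{(l)}$ and $\eps_l=\sqrt{A\mu_l\eps_{l-1}}$.
\end{enumerate}
\end{enumerate}
\caption{Margin-tuned LLA for the BernSVM with SCAD or MCP penalty.}\label{alg}
\end{algorithm}

The first step is a Lasso. The algorithm differs from Algorithm 3 of \citet{kmo} in two ways: the weights are computed from the normalized iterate, and the levels $\lambda_l$ and $\tau_l$ are updated. The fitted margin plays the role of the estimated noise level in the scaled Lasso \citep{sunzhang}. No knowledge of $m$ is required.

\section{Theoretical guarantees for the penalized BernSVM}\label{s3}

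The two rates of this paper are
$$r=\sqrt{m\Delta}+\Delta,\qquad r_0=\sqrt{m\Delta_0}+\Delta_0 .$$

\subsection{An upper bound for the weighted Lasso with estimated weights}

Fix a set $S\subset\{1,\dots,p\}$ with $|S|=s$ and a constant $K\ge1$. We use the following assumptions.
\begin{itemize}
\item[\bf A1:] $\|\bt_{S^c}\|_1\le\sqrt s\,r$.
\item[\bf A2:] $m\le K$, and for every $t>m$ and every unit vector $\bv$,
$$\E\Big[\exp\Big\{\frac{|\bz^\top\bv|+|u|/t}{K}\Big\}\one_{\{u\le t\}}\Big]\le Kt .$$
\item[\bf A3:] For every $\bb$ of the form \eqref{coord} with $h\le1/K$,
$$D(b,\bv):=b\{\R(\bb)-\R^\star\}\ge h^2/K .$$
\end{itemize}
Assumption A1 holds if $\bt$ is supported on $S$. For $m$ of order one, A2 and A3 reduce to a sub-exponential design and local strong convexity of the risk (Section \ref{s4}). For small $m$, A2 also says that a band of width $t$ around the boundary has mass $O(t)$, and that misclassified points lie at distance $O(m)$ from the boundary. Assumption A3 takes the place of the restricted strong convexity in \citet{kmo}. Their Lemma 1 bounds $B_\delta''$ from below at every observation. We cannot do so, since $B''_\delta(\bz^\top\bb^\star)$ is non-zero only with probability $O(m)$.

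Unless stated otherwise, $c$ and $C$ are positive constants which depend only on $K$ and may change from line to line. Given $C_1\ge1$, we call $\eps\in(0,1/K]$ \emph{admissible} if $\eps^2\ge C_1^2(m+\eps)\Delta_0$, and we put
$$\Lambda(\eps)=C_1\sqrt{(m+\eps+\Delta)\Delta/s}.$$
The next lemma contains all the probability needed for the upper bounds.

\begin{lemma}\label{l1}
Assume A2 and A3. There is an event $\Omega$ of probability at least $1-\xi$ on which the following hold for every admissible $\eps$, with $C$ independent of $C_1$.
\begin{itemize}
\item[(a)] For all $b>0$ and $\bv\perp\bt$ with $h\le\eps$ and $\|\bv_{S^c}\|_1\le\eps^2/\Lambda(\eps)$,
$$\PP_n\{\rho_b(u+\bz^\top\bv)-\rho_m(u)\}\ge\R^\star(b-m)+\frac{h^2}{2K}-\frac{C\eps^2}{C_1}.$$
\item[(b)] $Z_n:=\PP_n\rho_m(u)-m\R^\star$ satisfies $|Z_n|\le Cm\eps/C_1$.
\item[(c)] $\PP_n(u\le3t)\le Ct$ for all $t\ge\max(m,\Delta_0)$.
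\end{itemize}
\end{lemma}

The proof is in Appendix A. It discards the observations with $u$ larger than a multiple of $m+\eps$, which have zero loss at the target and non-negative loss elsewhere. Restricting attention to such a band is the principle of margin-based learning \citep{abl}. Here it is used only in the analysis.

\begin{theorem}\label{t1}
Assume A2 and A3. There is $C_1=C_1(K)$ such that the following holds on $\Omega$, simultaneously for all $\lambda$, $\bW$ and admissible $\eps$. Put $k=\#\{j\notin S:w_j<1/2\}$ and $\pi=\lambda\|\bW\bt\|_1$. Suppose that
$$\lambda\ge\Lambda(\eps),\qquad \eps\ge C_1\lambda\sqrt k,$$
and that one of these two conditions is met:
\begin{itemize}
\item[(i)] $\eps^2\ge C_1\pi$;
\item[(ii)] $\bt_{S^c}=\bm0$, $\eps\ge C_1\lambda\sqrt s$ and $\eps(m+\eps)\ge C_1\pi$.
\end{itemize}
Then every approximate minimizer $\hat\bb$ of \eqref{obj} is non-zero and satisfies $\err(\hat\bb)\le\eps$.
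\end{theorem}

From now on $C_1$ has this value. Since $\Omega$ does not depend on $\lambda$, $\bW$ or $\eps$, all three may be computed from the data.

\begin{corollary}\label{c1}
Assume A2, A3, $\bt_{S^c}=\bm0$ and $\Delta\le c$. Let $\eps=C\min\{\sqrt{\Delta/m},\Delta^{1/3}\}$ with $C$ large enough. On $\Omega$, the Lasso BernSVM ($\bW=\bm I$) with $\lambda=\Lambda(\eps)$ satisfies $\err(\hat\bb)\le\eps$.
\end{corollary}

Both results are proved in Appendix B. For $m$ of order one, Corollary \ref{c1} gives the familiar rate $\sqrt{s\log(ep/s)/n}$. The bound deteriorates as $m$ decreases. The cause is the term $\pi$, through which the penalty shrinks $\|\hat\bb\|_2$ and widens the fitted margin. Reweighting makes $\pi$ small.

\subsection{An oracle inequality for non-convex penalties}

The $\ell_1$ mass of the weak coordinates is
$$\Gamma(t)=\|\bt_{S^c}\|_1+\sum_{j\in S:\ |\theta_j|\le t}|\theta_j| .$$
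The following theorem is our main result.

\begin{theorem}\label{t2}
Assume A1--A3, and let $\delta\in[0,2]$. There is $A_0=A_0(K,a)$ with the following property. Let $A\ge A_0$ and $C_2=18aA^4$. There are $c,C>0$, depending only on $K$, $a$ and $A$, such that if $\Delta\le c$, then with probability at least $1-\xi$ the iterates of Algorithm \ref{alg} satisfy
\begin{equation}\label{main1}
\err(\hat\bb^{(l)})\le\eps_l\le3A^4\,r\,\Delta^{-(3/4)^l}\qquad\text{for all }l\ge1,
\end{equation}
and, for all $l\ge l^\star:=6\log\log(enp)+2$,
\begin{equation}\label{main2}
\err(\hat\bb^{(l)})\le C\Big[r_0+\Big\{\frac r{\sqrt s}\,\Gamma\Big(\frac{C_2r}{\sqrt s}\Big)\Big\}^{1/2}\Big].
\end{equation}
In particular, for $l\ge l^\star$:
\begin{itemize}
\item[(a)] with no condition on the signal strength, $\err(\hat\bb^{(l)})\le C(\sqrt{m\Delta}+\Delta)$;
\item[(b)] if $\bt_{S^c}=\bm0$ and every non-zero $|\theta_j|$ exceeds $C_2r/\sqrt s$, then
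$$\err(\hat\bb^{(l)})\le C(\sqrt{m\Delta_0}+\Delta_0).$$
\end{itemize}
\end{theorem}

The proof is in Appendix C. Its last step is a contraction argument of the kind introduced by \citet{tzhang} for multi-stage relaxation.

\begin{rem}
If $m=0$, the misclassification rate obeys the same bounds. Indeed, let $d=\|\hat\bt^{(l)}-\bt\|_2$. A new point is misclassified only if $u\le|\bz^\top(\hat\bt^{(l)}-\bt)|$. Split this event according to $u\le d$ or $2^jd<u\le2^{j+1}d$. By A2, its probability is at most $Kd+\sum_{j\ge0}K2^{j+1}d\,e^{-2^j/K}\le Cd$.
\end{rem}

\begin{rem}
If $\bt$ is exactly $s$-sparse, the rate (a) for the direction does not require knowing $s$. Run the algorithm for each $s'=\min(2^j,p)$ whose $\Delta$ is at most $c$, with $\xi$ replaced by $\xi/(2+\log_2p)$. Each run gives a ball of centre $\hat\bt^{(l)}$ and radius $\eps_l$, and by \eqref{main1} all the balls with $s'\ge s$ contain $\bt$. Following \citet{lepski}, take the smallest index such that the balls from this index onwards have a common point, and return such a point. It lies, with $\bt$, in the ball of the first $s'\ge s$. After decreasing the bound required of $\Delta$, this ball is among those computed, and its radius is at most $Cr$.
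\end{rem}

\subsection{Lower bounds}

We first show that Theorem \ref{t2}(a) and (b) cannot be improved. Consider the model
\begin{equation}\label{gauss}
\bx\sim N(\bm0,\bm I_p),\qquad y=\sign(\bx^\top\bt+\eta\zeta),
\end{equation}
with $\zeta$ an independent standard logistic variable. By Proposition \ref{p3} below, for $\eta$ in an interval $[0,\eta_0]$ it satisfies A2 and A3 with an absolute $K$, with direction $\bt$ and with $c\eta\le m\le C\eta$. Let $\Theta(t)$ be the set of $s$-sparse unit vectors whose non-zero entries are at least $t$ in absolute value.

\begin{theorem}\label{t3}
Let $32\le s\le p/4$, $\xi=1/10$, $\Delta\le1$ and $\eta\in[0,\eta_0]$. Define $r$ and $r_0$ with $\eta$ in place of $m$. There is an absolute $c>0$ such that every estimator $\hat\bt$ in model \eqref{gauss} satisfies
$$\sup_{\bt\in\Theta(cr/\sqrt s)}\PP(\|\hat\bt-\bt\|_2\ge cr)\ge\frac14,\qquad
\sup_{\bt\in\Theta(1/(2\sqrt s))}\PP(\|\hat\bt-\bt\|_2\ge cr_0)\ge\frac14 .$$
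\end{theorem}

Thus the optimal rate changes from $r$ to $r_0$ at a signal strength of order $r/\sqrt s$. The proof is a standard use of Fano's inequality; the problem without sparsity is treated by \citet{hsu}.

The next theorem shows that the exponent $1/3$ in Corollary \ref{c1} is sharp. In particular, for the Lasso the rate $\sqrt{s\log(p)/n}$ does not hold uniformly under A1--A3. Unlike the bound of \citet{sdy}, it concerns the whole regularization path.

\begin{theorem}\label{t4}
There are absolute constants $c,C,K$ with the following property. Let $\delta\in(0,2]$, let $s$ be even with $2\le s\le cn$, and let $p\ge17n$. There is a distribution satisfying A1--A3, with $m=0$ and $\bt\in\Theta(1/(2\sqrt s))$, such that with probability at least $1-C/n$, for every $\lambda>0$, every non-zero minimizer $\hat\bb$ of \eqref{obj} with $\bW=\bm I$ satisfies
$$\Big\|\frac{\hat\bb}{\|\hat\bb\|_2}-\bt\Big\|_2\ge\frac{c\,\delta}{\log p}\Big(\frac sn\Big)^{1/3}.$$
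\end{theorem}

On this distribution, Theorem \ref{t2}(b) gives an error of order $\Delta_0$ as soon as $\Delta$ is below a constant. Theorems \ref{t3} and \ref{t4} are proved in Appendix D.

\section{Examples of designs}\label{s4}

\subsection{Overlapping classes}

Suppose that $1/K_0\le m\le K_0$, that $\E\exp(|\bx^\top\bv|/K_0)\le2$ for all unit $\bv$, and that $\R(\bb)-\R^\star\ge\|\bb-\bb^\star\|_2^2/K_0$ when $\|\bb-\bb^\star\|_2\le1/K_0$. This is the usual setting of the SVM literature. For $K\ge2K_0^2$, the Cauchy--Schwarz inequality bounds the left side of A2 by $2\le Kt$. Moreover, $\|\bb-\bb^\star\|_2^2=(1/b-1/m)^2+\|\bv\|_2^2/b^2$ is of order $h^2$ for small $h$. So A2 and A3 hold with $K=K(K_0)$.

\subsection{Small noise and separable classes}

The assumptions can be read from two-dimensional marginals, with no model for the labels. A condition of a similar type is used for logistic regression by \citet{clm}.

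\begin{proposition}\label{p2}
Let $K_0\ge\max(1,m)$. Suppose that, for every unit $\bv\perp\bt$, the pair $(u,\bz^\top\bv)$ has a density $f$ such that
$$f(t_1,t_2)\le K_0\exp\{-(|t_1|+|t_2|+(t_1)_-/m)/K_0\}$$
and $f\ge1/K_0$ on $[0,3m+1/K_0]\times[-1/K_0,1/K_0]$. When $m=0$, read $(t_1)_-/m$ as $\infty$ for $t_1<0$ and as $0$ otherwise. Then A2 and A3 hold with $K=K(K_0)$.
\end{proposition}

\begin{proposition}\label{p3}
Let $\bx$ be centred and log-concave, with covariance eigenvalues in $[1/K_0,K_0]$. Let $y=\sign(\bx^\top\bt_0+\eta\zeta)$, where $\|\bt_0\|_2=1$ and $\zeta$ is an independent standard logistic or normal variable. There are $\eta_0,K,c,C>0$, depending only on $K_0$, such that A2 and A3 hold and $c\eta\le m\le C\eta$ for all $\eta\in[0,\eta_0]$.

If $\eta=0$ or $\bx$ is Gaussian, then $\bt=\bt_0$. If $\bt_0$ is supported on $S$ and $\E[\bx\mid\bx_S]$ is linear in $\bx_S$, then $\bt$ is supported on $S$.
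\end{proposition}

Both proofs are in Appendix E. For instance, under any such design with $\eta=0$, Algorithm \ref{alg} with $\delta=0$ learns an $s$-sparse halfspace with misclassification rate $O(\Delta)$ by solving $O(\log\log(np))$ linear programs. The covariance need not be known.

\section{Discussion}\label{s5}

The bounds of \citet{kmo} assign the same rate to convex and non-convex penalties. We have shown that the two differ sharply once the margin is taken into account. The reweighted BernSVM becomes more accurate as the classes separate, and it attains the optimal worst-case and oracle rates. The Lasso can become less accurate.

The results have some limits. The tuning constant $A$ must exceed a threshold which depends on $K$, and we have not optimized the constants or studied the algorithm numerically. When $m$ is small, A2 excludes label errors that occur at a fixed rate far from the boundary. Finally, the guarantees concern Algorithm \ref{alg} and not the LLA with a single fixed level. Removing the last two restrictions would be of interest.

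\section{Appendix}

\subsection{Appendix A}

Let $\sigma,\sigma_1,\dots,\sigma_n$ be independent random signs, independent of the data. If $X$ is a function of $\bz$ which vanishes on $\{u>t\}$, the power series of $\cosh$ gives
\begin{equation}\label{mgf}
\E e^{\gamma\sigma X}\le1+\gamma^2K^2\,\E[e^{|X|/K}\one_{\{u\le t\}}],\qquad|\gamma|\le1/K .
\end{equation}
For $t>m$ and an integer $k\ge0$, put
$$G_0=\sum_i\sigma_i\one_{\{u_i\le t\}},\quad \bm G=\sum_i\sigma_i\one_{\{u_i\le t\}}\bz_i,\quad Y_k=|G_0|+\max_{|J|\le k}\|\bm G_{S\cup J}\|_2,$$
and $H_k=s+k\log(ep/s)$.

\begin{lemma}\label{l2}
Under A2, for $0<\gamma\le1/(3K)$,
$$\log\E e^{\gamma Y_k}\le C\gamma(\sqrt{ntH_k}+H_k)+Cnt\gamma^2 .$$
\end{lemma}
\begin{proof}
We may assume $k\le p$. Since $k\log(s/k)\le s$, we have $\binom pk\le e^{H_k}$. The unit sphere of $\mathbb R^{S\cup J}$ has a $1/2$-net with at most $5^{s+k}$ points. Hence $Y_k$ is at most three times the maximum of at most $e^{CH_k}$ variables, each equal to $\pm G_0$ or to $\bv^\top\bm G$ for a fixed unit $\bv$. By \eqref{mgf} and A2, each has moment generating function at most $e^{Cnt\gamma^2}$ for $|\gamma|\le1/K$. Therefore
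$$\gamma^{-1}\log\E e^{\gamma Y_k}\le CH_k/\gamma+Cnt\gamma,\qquad0<\gamma\le1/(3K).$$
The left side is non-decreasing in $\gamma$. We may thus evaluate the right side at $\max[\gamma,\min\{\sqrt{H_k/(nt)},1/(3K)\}]$, which gives the claim.
\end{proof}

We also use the contraction inequality \citep[Theorem 4.12]{lt}. If $F$ is convex and increasing, the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$, and $\mathcal A\subset\mathbb R^n$ is bounded, then
$$\E F\Big(\frac12\sup_{\bm\alpha\in\mathcal A}\Big|\sum_i\sigma_i\varphi_i(\alpha_i)\Big|\Big)\le\E F\Big(\sup_{\bm\alpha\in\mathcal A}\Big|\sum_i\sigma_i\alpha_i\Big|\Big).$$

\begin{proof}[Proof of Lemma \ref{l1}]
(a) Let $\eps_*$ be the positive root of $\eps^2=C_1^2(m+\eps)\Delta_0$. Every admissible radius is at least $\eps_*$, and $\eps^2/\Lambda(\eps)$ is increasing. It therefore suffices to prove (a) for $\eps=2^j\eps_*$, $j\ge0$, under the additional restriction $h\le1/K$. Fix such an $\eps$ and put
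$$M=192K^5,\qquad t=M(m+\eps),\qquad N=\frac{n\eps^2}{C_1^2(m+\eps)} .$$
Then $s\le2^jn\Delta_0\le N\le nt$.

\emph{Truncation.} Let $f_{b,\bv}=\{\rho_b(u+\bz^\top\bv)-\rho_m(u)\}\one_{\{u\le t\}}$. On $\{u>t\}$ we have $\rho_m(u)=0$ and $\rho_b\ge0$. So the left side of (a) is at least $\PP_nf_{b,\bv}$. Since $6b\le t$, on $\{u>t\}$ we also have
$$\rho_b(u+\bz^\top\bv)\le(|\bz^\top\bv|-u/2)_+\le4|\bz^\top\bv|^3/u^2 .$$
By A2, $\E[|\bz^\top\bv|^3\one_{\{u\le t'\}}]\le6K^4t'\|\bv\|_2^3$ for $t'>m$. Summing over the shells $2^it<u\le2^{i+1}t$ and using $\|\bv\|_2\le t/M$, we get
$$\E[\rho_b(u+\bz^\top\bv)\one_{\{u>t\}}]\le96K^4\|\bv\|_2^3/t\le h^2/(2K).$$
With A3, this yields
\begin{equation}\label{mean}
\E f_{b,\bv}\ge\R^\star(b-m)+h^2/(2K).
\end{equation}

\emph{Deviation.} Let $V=n\sup(\E f_{b,\bv}-\PP_nf_{b,\bv})$, the supremum being over the pairs in (a). We apply Jensen's inequality to the average over $T$, then symmetrization, and then contraction with $\varphi_i(\alpha)=(mT-u_i+\alpha)_+-(mT-u_i)_+$. This gives
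$$\E e^{\gamma V}\le\E\exp\{4\gamma(3\eps|G_0|+\sup|\bv^\top\bm G|)\},\qquad\gamma>0.$$
Put $\kappa=n\Delta/s\ge\log(ep/s)$ and $k=\lfloor N/\kappa\rfloor$. Let $J$ index the $k$ largest entries of $\bm G_{S^c}$ in absolute value, or all of them if $k\ge p-s$. Every entry outside $S\cup J$ is at most $Y_{k+1}/\sqrt{k+1}$ in absolute value. Hence
$$3\eps|G_0|+\sup|\bv^\top\bm G|\le3\eps Y_k+\eps'Y_{k+1},\qquad\eps'=\frac{\eps^2}{\Lambda(\eps)\sqrt{k+1}} .$$
We have $\Lambda(\eps)^2=C_1^2(m+\eps+\Delta)\kappa/n$ and $(k+1)\kappa>N\ge s$. It follows that
$$\eps'\le\eps,\qquad H_k\le2N,\qquad H_{k+1}\le2(k+1)\kappa\le2n(t+\Delta).$$
Consequently,
\begin{align*}
\eps(\sqrt{ntH_k}+H_k)&\le C\eps\sqrt{ntN}\le Cn\eps^2/C_1,\\
\eps'(\sqrt{ntH_{k+1}}+H_{k+1})&\le C\eps^2\sqrt{\kappa n(t+\Delta)}/\Lambda(\eps)\le Cn\eps^2/C_1 .
\end{align*}
Take $\gamma=\sqrt{N/(nt)}/(72K\eps)$. Then $24\gamma\eps\le1/(3K)$ and $N/\gamma=72K\sqrt M\,n\eps^2/C_1$. The Cauchy--Schwarz inequality and Lemma \ref{l2} give $\log\E e^{\gamma V}\le CN$. By Markov's inequality, $V\le Cn\eps^2/C_1$ outside an event of probability $e^{-3N}$. Since $n\Delta_0\ge1+\log(1/\xi)$, we have $\sum_j\exp(-3\cdot2^jn\Delta_0)\le\xi/3$. Together with \eqref{mean}, this proves (a).

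(b) If $m=0$, then $Z_n=0$ almost surely. Otherwise let $X=\rho_m(u)/(3m)$, so that $0\le X\le\{1+|u|/(3m)\}\one_{\{u\le3m\}}$. Symmetrization, \eqref{mgf} and A2 with $t=3m$ give
$$\E e^{\pm\gamma n(\PP_nX-\E X)}\le e^{Cnm\gamma^2},\qquad0<\gamma\le1/(2K).$$
Take $\gamma=\sqrt{\Delta_0/(m+\Delta_0)}/(2K)$. Then $|\PP_nX-\E X|\le C\sqrt{(m+\Delta_0)\Delta_0}$ with probability at least $1-\xi/3$. An admissible $\eps$ satisfies $\eps\ge C_1^2\Delta_0$, so this bound is at most $C\eps/C_1$.

(c) Let $t=2^j\max(m,\Delta_0)$. The count $n\PP_n(u\le3t)$ is binomial with mean at most $3Knt$. By Chernoff's bound it exceeds $Cnt$ with probability at most $e^{-3nt}$. These probabilities sum to at most $\xi/3$, and the other values of $t$ follow by monotonicity.
\end{proof}

\subsection{Appendix B}

\begin{proof}[Proof of Theorem \ref{t1}]
Consider the open set
$$\mathcal U=\{(\bt+\bv)/b:\ b>0,\ \bv\perp\bt,\ h<\eps,\ \lambda\|\bv_{S^c}\|_1<\eps^2\}.$$
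It may be unbounded, but its closure lies in $\{\bt^\top\bb\ge1/(m+\eps)\}$, where the coordinates \eqref{coord} are continuous. So a boundary point satisfies $h\le\eps$ and $\lambda\|\bv_{S^c}\|_1\le\eps^2$, with at least one equality. Put $\alpha=C_1^{-1/2}<1$, $b_1=\max(m,\alpha\eps)$ and $\bb_1=\bt/b_1\in\mathcal U$. We compare $L$ on $\partial\mathcal U$ with $L(\bb_1)$.

First,
\begin{equation}\label{comp}
b_1\{L(\bb_1)-\R^\star\}=Z_n+\pi+E_1,
\end{equation}
where $E_1=\PP_n\{\rho_{b_1}(u)-\rho_m(u)\}-\R^\star(b_1-m)$. If $b_1=m$, then $E_1=0$. Otherwise $b_1=\alpha\eps\ge\max(m,\Delta_0)$, and Proposition \ref{p1} and Lemma \ref{l1}(c) give $E_1\le3b_1\PP_n(u\le3b_1)\le Cb_1^2$.

Now let $\bb=(\bt+\bv)/b\in\partial\mathcal U$. By the definition of $k$,
$$\|(\bW\bv)_{S^c}\|_1\ge(\|\bv_{S^c}\|_1-\sqrt k\,\eps)/2 .$$
The difference $\|\bW(\bt+\bv)\|_1-\|\bW\bt\|_1$ is always at least $\|(\bW\bv)_{S^c}\|_1-2\|\bW\bt\|_1$. If $\bt_{S^c}=\bm0$, it is also at least $\|(\bW\bv)_{S^c}\|_1-\sqrt s\,\eps$. Under either (i) or (ii) we obtain
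$$\lambda\|\bW(\bt+\bv)\|_1\ge\pi+\lambda\|\bv_{S^c}\|_1/2-3\eps^2/C_1 .$$
Lemma \ref{l1}(a) applies because $\lambda\ge\Lambda(\eps)$. On the boundary, $h^2/(2K)+\lambda\|\bv_{S^c}\|_1/2\ge\eps^2/(2K)$. Therefore
$$b\{L(\bb)-\R^\star\}\ge Z_n+\pi+\eps^2/(2K)-C\eps^2/C_1 .$$
Subtracting $b/b_1$ times \eqref{comp}, we find
$$b\{L(\bb)-L(\bb_1)\}\ge\frac{\eps^2}{2K}-\frac{C\eps^2}{C_1}-(|Z_n|+\pi)\frac{|b-b_1|}{b_1}-\frac{bE_1}{b_1}.$$
We have $|b-b_1|\le2\eps$, and $|Z_n|/b_1\le C\eps/C_1$ by Lemma \ref{l1}(b). Under (i) or (ii), $\pi\le\eps(m+\eps)/C_1$. Since $b_1\ge\alpha(m+\eps)/2$, this gives $\pi/b_1\le2\alpha\eps$. If $E_1\ne0$, then $b\le2\eps$ and $bE_1/b_1\le C\alpha\eps^2$. The right side is thus at least $\{1/(2K)-C\alpha\}\eps^2$. For $C_1$ large enough,
$$L(\bb)-L(\bb_1)\ge\frac{\eps^2}{4K(m+\eps)}\ge\frac{C_1^2\Delta_0}{4K}>\frac1n\qquad\text{on }\partial\mathcal U .$$
By convexity, $L\le L(\bb_1)+1/n$ on the segment from $\bb_1$ to $\hat\bb$. This segment cannot meet $\partial\mathcal U$, so $\hat\bb=(\bt+\bv)/b\in\mathcal U$.

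The angle between $\hat\bb$ and $\bt$ has tangent $\|\bv\|_2$, so the direction error is at most $\|\bv\|_2\le\eps$. Also $1/\|\hat\bb\|_2=b(1+\|\bv\|_2^2)^{-1/2}$. This differs from $m$ by at most $|b-m|+m\|\bv\|_2^2/2\le h\le\eps$, because $m\|\bv\|_2\le1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
Here $k=0$ and $\pi\le\lambda\sqrt s$. Choose $C$ large and then $c$ small, so that $\eps^2(m+\eps)\ge8K^2C_1^4\Delta$ and $\Delta\le\eps\le1/K$. Since $m+\eps\le2K$,
$$C_1\lambda\sqrt s\le C_1^2\sqrt{2(m+\eps)\Delta}\le\frac{\eps(m+\eps)}{2K}\le\eps\min(1,m+\eps).$$
So $\eps$ is admissible and condition (ii) of Theorem \ref{t1} holds.
\end{proof}

\subsection{Appendix C}

\begin{proof}[Proof of Theorem \ref{t2}]
We work on $\Omega$, take $A$ large in terms of $K$ and $a$, and then take $c$ small. Put $d_0=1$, $d_l=\err(\hat\bb^{(l)})$ for $l\ge1$, and
$$F=\max\{A^2\sqrt{m\Delta/K},\,A^4\Delta\}.$$
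Then $r\le F\le1$. We prove by induction that
\begin{equation}\label{ind}
d_l\le\eps_l,\qquad F\le\eps_l\le1,\qquad m\le K(m_l+\eps_l),\qquad m_l\le m+\eps_l .
\end{equation}
This holds for $l=0$. Assume it for $l-1$, and write $\tau=\tau_l$ and $q=\lambda_l/\tau=\mu_l/\eps_{l-1}$.

\emph{Step 1: the tuning parameters.} From \eqref{ind},
$$\mu_l\ge F/A,\qquad\mu_l^2\le A^2(m+2\eps_{l-1})\Delta\le3K\eps_{l-1}^2/A^2 .$$
Hence $q\le\sqrt{3K}/A\le1$. Since $\eps_l^2=A\mu_l\eps_{l-1}=Aq\,\eps_{l-1}^2$, we get
$$\max(F,\mu_l)\le\eps_l\le2K\eps_{l-1}.$$
Also $\eps_l^2\le A^2\sqrt{3K\Delta}\le K^{-2}$. Next, $m+\eps_l+\Delta\le4K(m_{l-1}+\eps_{l-1})$, so $\lambda_l\ge\Lambda(\eps_l)$ when $A\ge2\sqrt KC_1$. Finally, $\eps_l\ge\mu_l\ge\sqrt s\,\Lambda(\eps_l)$ shows that $\eps_l$ is admissible.

\emph{Step 2: the weights.} Let $\bm g=\hat\bt^{(l-1)}-\bt$, so that $\|\bm g\|_2\le d_{l-1}$. If $w_j<1/2$, then \eqref{omega} gives $|\theta_j|>\tau/4$ or $|g_j|>\tau/4$. Thus
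$$k\le4\|\bt_{S^c}\|_1/\tau+16d_{l-1}^2/\tau^2 .$$
If $|\theta_j|>2a\tau$ and $w_j>0$, then $|g_j|\ge|\theta_j|/2\ge\tau$, and so $|\theta_j|\le2g_j^2/\tau$. Thus
$$\|\bW\bt\|_1\le\Gamma(2a\tau)+2d_{l-1}^2/\tau .$$
Since $q\le1$, the conditions $\eps\ge C_1\lambda_l\sqrt k$ and (i) of Theorem \ref{t1} both follow from
\begin{equation}\label{suff}
\eps^2\ge C_1^2\,q\,\{4\tau\Gamma(2a\tau)+16d_{l-1}^2\}.
\end{equation}
As $\Lambda$ is increasing, we conclude that $d_l\le\eps$ for every admissible $\eps\le\eps_l$ which satisfies \eqref{suff}.

\emph{Step 3: proof of \eqref{main1}.} By A1 and $r\le\eps_{l-1}$,
$$\tau\Gamma(2a\tau)\le\tau(\sqrt s\,r+2as\tau)\le(1+2a)\eps_{l-1}^2 .$$
So $\eps_l$ satisfies \eqref{suff} when $A\ge C_1^2(8a+20)$. Hence $d_l\le\eps_l$, which also gives the last two inequalities of \eqref{ind}. The induction is complete.

Put $x_l=\eps_l/r\ge1$. Then $\mu_l^2\le A^2(r^2+2\eps_{l-1}r)\le3A^2r^2x_{l-1}$, and therefore $x_l\le3^{1/4}A\,x_{l-1}^{3/4}$. Iterating from $x_0\le1/\Delta$ proves \eqref{main1}. Since $\Delta\ge1/n$, it follows that
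$$\eps_l\le9A^4r\qquad\text{for }l\ge l_0:=\lceil4\log\log(enp)\rceil .$$
This proves (a).

\emph{Step 4: proof of \eqref{main2}.} Let $l>l_0$, so that $2a\tau\le C_2r/\sqrt s$. Define $\tilde\eps^{\,2}$ as $C_1^4r_0^2$ plus the right side of \eqref{suff}. From $\tilde\eps\ge C_1^2r_0$ we get $\tilde\eps^{\,2}\ge C_1^2(m+\tilde\eps)\Delta_0$. If $\tilde\eps\le\eps_l$, Step 2 gives $d_l\le\tilde\eps$. If $\tilde\eps>\eps_l$, the same inequality follows from \eqref{ind}. For $A$ large we have $16C_1^2q\le1/4$. Hence
$$d_l^2\le CQ+d_{l-1}^2/4,\qquad Q=r_0^2+\frac r{\sqrt s}\,\Gamma\Big(\frac{C_2r}{\sqrt s}\Big),$$
and so $d_{l_0+j}^2\le2CQ+4^{-j}(9A^4r)^2$. Now $r/r_0\le\Delta/\Delta_0\le\log(ep)$. The last term is therefore at most $Cr_0^2$ for $j\ge2\log\log(enp)$. This proves \eqref{main2}. In case (b), $\Gamma(C_2r/\sqrt s)=0$.
\end{proof}

\subsection{Appendix D}

In this appendix all constants are absolute.

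\begin{proof}[Proof of Theorem \ref{t3}]
Let $0<\eps\le1/4$ and let $\bt_0$ be a unit vector. Let $\bv_1,\dots,\bv_M$, with $M\ge4$, be unit vectors orthogonal to $\bt_0$ and at mutual distance at least $1/\sqrt2$. Put $\bt_j=\sqrt{1-\eps^2}\,\bt_0+\eps\bv_j$, $g=\sqrt{1-\eps^2}\,\bx^\top\bt_0$ and $N=\bx^\top\bv_j$. The variables $g$, $N$ and $\zeta$ are independent.

Let $\PP_j$ be the law \eqref{gauss} with parameter $\bt_j$. Let $\mathbb Q$ have the same design and log-odds $g/\max(\eta,\eps)$. We claim that
\begin{equation}\label{kl}
\mathrm{KL}(\PP_j\|\mathbb Q)\le C\eps^2/\max(\eta,\eps).
\end{equation}
The second derivative of $\log(1+e^t)$ is at most $e^{-|t|}$. So two Bernoulli laws with log-odds $t$ and $t'$ have divergence at most $(t-t')^2e^{|t-t'|-|t'|}$. If $\eta\ge\eps$, the left side of \eqref{kl} is therefore at most
$$(\eps/\eta)^2\,\E[N^2e^{|N|}]\,\E e^{-|g|/\eta}\le C\eps^2/\eta .$$
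If $\eta<\eps$, we bound the divergence by the cross-entropy. Using $yg\ge|g|-2\eps(|N|+|\zeta|)$ and $\log(1+t)\le4t^{1/4}$, we get
$$\E\log(1+e^{-yg/\eps})\le4\,\E e^{-|g|/(4\eps)}\,\E e^{(|N|+|\zeta|)/2}\le C\eps .$$
This proves \eqref{kl}.

The mutual information $I$ between a uniform index $j$ and the sample is at most $n\max_j\mathrm{KL}(\PP_j\|\mathbb Q)$. By Fano's inequality, every test errs with average probability at least $1-(I+\log2)/\log M$. Hence $\max_j\PP_j(\|\hat\bt-\bt_j\|_2\ge\eps/3)\ge1/4$ whenever
\begin{equation}\label{fano}
Cn\eps^2/\max(\eta,\eps)\le(\log M)/4 .
\end{equation}

For the first bound, let $\bt_0$ be the first basis vector. By \citet[Lemma 4.10]{massart}, there are $M$ binary vectors of length $p-1$ with $s-1$ ones, at mutual Hamming distance at least $(s-1)/2$, with $\log M\ge0.233(s-1)\log\{(p-1)/(s-1)\}$. Let the $\bv_j$ be these vectors, placed on the last $p-1$ coordinates and normalized. For $\eps=c'r$ with $c'\le1/2$, we have $\eps^2/\max(\eta,\eps)\le2c'\Delta$. So \eqref{fano} holds for $c'$ small, and $\bt_j\in\Theta(\eps/\sqrt s)$.

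For the second bound, let the first $s$ entries of $\bt_0$ equal $1/\sqrt s$, and put $k=\lfloor s/2\rfloor\ge16$. The Varshamov--Gilbert bound gives at least $2^{k/8}$ sign vectors $(\sigma_1,\dots,\sigma_k)$ at mutual Hamming distance at least $k/8$. Take the $\bv_j$ of the form $(\sigma_1,-\sigma_1,\dots,\sigma_k,-\sigma_k,0,\dots,0)/\sqrt{2k}$, and $\eps=c'r_0$. Then \eqref{fano} holds for $c'$ small, and $\bt_j\in\Theta(1/(2\sqrt s))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t4}]
Let $S=\{1,\dots,s\}$. Define two orthogonal unit vectors, each with two blocks of length $s/2$:
$$\bt=\frac{(2,\dots,2,1,\dots,1,0,\dots,0)}{\sqrt{5s/2}},\qquad\bm\nu=\frac{(1,\dots,1,-2,\dots,-2,0,\dots,0)}{\sqrt{5s/2}}.$$
Their entries sum to $3\sqrt{s/10}$ and $-\sqrt{s/10}$ respectively. Let $\bz=u\bt+\bm\nu+\bz'$, where $u$ is the absolute value of a standard normal variable and $\bz'\sim N(\bm0,\bm I-\bt\bt^\top)$ is independent of $u$. Let $y$ be an independent random sign and $\bx=y\bz$. Then $m=0$, and Proposition \ref{p2} applies with an absolute constant.

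Let $\bm Z$ be the matrix with rows $\bz_i^\top$. With probability at least $1-C/n$, the following hold.
\begin{itemize}
\item[E1.] $\|\bm Z^\top\bm\psi\|_\infty\ge\|\bm\psi\|_2/2$ for all $\bm\psi\in\mathbb R^n$.
\item[E2.] For all $k\ge1$, every submatrix with at most $k$ rows and $k$ columns has operator norm at most $C_3\sqrt{k\log p}$, with $C_3$ absolute.
\item[E3.] For every non-empty set $I$ of rows, any $|I|+1$ columns of $\bm Z_I$, with any signs, are affinely independent.
\item[E4.] The count $\#\{i:u_i\le t\}$ is at most $Cnt$ for $t\ge(\log n)/n$, and at least $cnt$ for $n^{-1/2}\le t\le1$.
\item[E5.] $|\sum_{i:u_i<t}(\bm\nu^\top\bz_i-1)|\le2\sqrt{\#\{i:u_i<t\}\log n}$ for all $t$.
\end{itemize}
For E1, the columns outside $S$ form a standard Gaussian matrix. Its least singular value is at least $\sqrt{p-s}-2\sqrt n\ge\sqrt{p-s}/2$ with probability at least $1-e^{-n/2}$ \citep{ds}. For E2, the rows are independent and sub-Gaussian, and their mean has norm at most $\sqrt2$. A union bound over $1/4$-nets and at most $p^{2k}$ submatrices gives the claim. Property E3 holds almost surely because $\bm Z$ has a density. Property E4 is Chernoff's bound on a dyadic grid. For E5, condition on the $u_i$; there are then $n$ partial sums of independent standard normal variables.

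Let $\hat\bb\neq\bm 0$ be a minimizer. We may assume that its direction error is at most $1/20$. Then $\hat\bb=(\bt+\bv)/b$ as in \eqref{coord}, and $\|\bv\|_2$ is at most twice that error. It suffices to bound $\|\bv\|_2$ from below. The optimality conditions are
$$\sum_i\psi_i\bz_i=n\lambda\bm g,\qquad\psi_i=\PP_T(bT>u_i+\bz_i^\top\bv),$$
with $\bm g$ a subgradient of $\|\cdot\|_1$ at $\hat\bb$. Since $\bm g\ne\bm0$, the set $I=\{i:\psi_i>0\}$ is non-empty.

If $j\in S$ and $g_j\ne1$, then $|v_j|\ge\sqrt{2/(5s)}$. So $\|\bm g_S-\one\|_2\le\sqrt{10s}\,\|\bv\|_2\le\sqrt{s/10}$. Hence $\bt^\top\bm g\ge2\sqrt{s/10}$ and $\bm\nu^\top\bm g\le0$. By E1, $n\lambda\ge\|\bm\psi\|_2/2$, and thus $\sum_i\psi_iu_i\ge\sqrt{s/10}\,\|\bm\psi\|_2$. We conclude that
\begin{equation}\label{kkt}
\sum_{i\in I}u_i^2\ge\frac s{10},\qquad\sum_i\psi_i\,\bm\nu^\top\bz_i\le0 .
\end{equation}

For $\hat\beta_j\ne0$, the signed $j$-th column of $\bm Z_I$ has inner product $n\lambda$ with $\bm\psi_I$. By E3 there are at most $|I|$ such indices; this is the general position argument of \citet{tib}. So $\bv$ has at most $|I|+s$ non-zero entries. Put
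$$\bar\eps=C_3\|\bv\|_2\sqrt{\log p},\qquad t=\max\{b,\,2\bar\eps,\,(s+\log n)/n\},$$
and $J=I\cup\{i:u_i\le4t\}$. By E2, $\sum_{i\in J}(\bz_i^\top\bv)^2\le(|J|+s)\bar\eps^2$. If $i\in I$ and $u_i>4t$, then $|\bz_i^\top\bv|\ge u_i-3b\ge u_i/4>t$. There are therefore at most $(|J|+s)/4$ such indices, and E4 gives $|J|+s\le Cnt$. It follows that
$$\sum_{i\in I}u_i^2\le16t^2|J|+16(|J|+s)\bar\eps^2\le Cnt^3 .$$
By \eqref{kkt}, $t\ge c'(s/n)^{1/3}$ for an absolute $c'>0$. This exceeds $(s+\log n)/n$ when $2\le s\le cn$ with $c$ small. If $t=2\bar\eps$, the theorem follows.

Otherwise $t=b$. Put $\bar b=\min(b,1)$ and $\psi_i^0=\PP_T(bT>u_i)$. We have $\psi^0_i\ge1/2$ when $u_i\le b$. By E4, and by E5 averaged over the threshold $bT$,
$$\sum_i\psi_i^0\,\bm\nu^\top\bz_i\ge cn\bar b-C\sqrt{n\bar b\log n}\ge cn\bar b/2 .$$
Both $\psi_i$ and $\psi_i^0$ vanish outside $J$, and $|\psi_i-\psi_i^0|\le3|\bz_i^\top\bv|/(4\delta b)$. By \eqref{kkt}, the Cauchy--Schwarz inequality and E2,
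$$\frac{cn\bar b}2\le\sum_{i\in J}(\psi_i^0-\psi_i)\,\bm\nu^\top\bz_i\le\frac{C(|J|+s)\|\bv\|_2\log p}{\delta b}\le\frac{Cn\|\bv\|_2\log p}\delta .$$
Since $\bar b\ge c(s/n)^{1/3}$, the proof is complete.
\end{proof}

\subsection{Appendix E}

In this appendix the constants depend only on $K_0$.

\begin{proof}[Proof of Proposition \ref{p2}]
Every unit vector lies in a plane spanned by $\bt$ and a unit $\bv\perp\bt$. For $t>m$ and $t_1\le t$, we have $|t_1|/t\le1+(t_1)_-/m$. So, for $K\ge2K_0$, the left side of A2 is at most
$$eK_0\int_{t_1\le t}\exp\{-(|t_2|+(t_1)_-/m)/(2K_0)\}\,dt_1dt_2\le C(t+m)\le2Ct .$$

For A3, let $h\le1$, $X=mT-u$ and $H=(b-m)T-\bz^\top\bv$. Then
$$D(b,\bv)=\E\{(X+H)_+-X_+\}-\R^\star(b-m).$$
We have $\R^\star(b-m)=\E[H\one_{\{X>0\}}]$. Indeed, both sides vanish if $m=0$. If $m>0$, then $X\ne0$ almost surely, and the identity says that the derivative of $D$ vanishes at its minimizer $(m,\bm0)$. Hence
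$$D(b,\bv)=\E[(|H|-|X|)_+\one_{\{XH<0\}}].$$
Put $c_0=1/K_0$ and write $\bv=\|\bv\|_2\bar\bv$ with $\bar\bv\perp\bt$ a unit vector.

Suppose that $b\ge m$ or that $|b-m|\le c_0\|\bv\|_2/12$. Consider the event
$$\{T\ge1,\ -c_0\le\bz^\top\bar\bv\le-c_0/2,\ mT<u\le mT+c_0h/16\}.$$
It has probability at least $ch$, and on it $H\ge c_0h/8$ and $-c_0h/16\le X<0$. So $D\ge ch^2$.

In the remaining case, $m-b\ge ch$. Consider the event
$$\{T\ge1,\ 0\le\bz^\top\bar\bv\le c_0,\ mT-(m-b)/2\le u<mT\}.$$
It has probability at least $ch$, and on it $H\le-(m-b)$ and $0<X\le(m-b)/2$. Again $D\ge ch^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
An isotropic log-concave density in dimension at most three is bounded above by $Ce^{-\|\bm t\|_2/C}$, and below by $c$ on $\{\|\bm t\|_2\le c\}$ \citep{lv,ks}. After a linear change of variables, the same holds for the density $\phi_V$ of the projection of $\bx$ on any subspace $V$ of dimension at most three. If $\eta=0$, the hypotheses of Proposition \ref{p2} follow at once, with $\bt=\bt_0$ and $m=0$.

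Let $\eta>0$. Both labels have positive conditional probability, so $\R$ is coercive and has a minimizer. Since $\bz^\top\bt_0\ge|\bx^\top\bt_0|-2\eta|\zeta|$,
$$\R^\star\le\R(\bt_0/\eta)\le\E(3+2|\zeta|-|\bx^\top\bt_0|/\eta)_+\le C\eta .$$
For $\eta_0$ small this is less than $1\le\R(\bm0)$, so $\bb^\star\ne\bm0$. From $B_\delta(t)\ge(1-t)_+$ we obtain
\begin{equation}\label{three}
\PP(|\bx^\top\bt|\le m/2)\le C\eta,\qquad\PP(u\le0)\le C\eta,\qquad\E u_-\le Cm\eta .
\end{equation}
The first inequality gives $m\le C\eta$. The signs of $\bx^\top\bt$ and $\bx^\top\bt_0$ differ with probability at least $c\|\bt-\bt_0\|_2$, and $y\ne\sign(\bx^\top\bt_0)$ with probability at most $C\eta$. So the second inequality gives $\|\bt-\bt_0\|_2\le C\eta$.

Let $\bv\perp\bt$ be a unit vector, let $V$ be spanned by $\bt$, $\bv$ and $\bt_0$, and let $F_\zeta$ be the distribution function of $\zeta$. The projection of $\bz$ on $V$ has density
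$$\{\phi_V(\bm t)+\phi_V(-\bm t)\}F_\zeta(\bm t^\top\bt_0/\eta).$$
With $t_1=\bm t^\top\bt$, we have $|\bm t^\top\bt_0-t_1|\le C\eta\|\bm t\|_2$. So the density is at least $c$ on $\{\|\bm t\|_2\le c,\ t_1\ge-\eta\}$. This gives $\E u_-\ge c\eta^2$, and then $m\ge c\eta$ by \eqref{three}. Next, $F_\zeta(t)\le e^{-\gamma t_-}$ for every $\gamma\in(0,1]$. Taking for $\gamma$ a small constant bounds the density by $C\exp\{-(\|\bm t\|_2+(t_1)_-/m)/C\}$. After integrating out the third coordinate, if there is one, we obtain the hypotheses of Proposition \ref{p2} for $\eta_0$ small.

By A3 and convexity, the minimizer is unique. If $\E[\bx\mid\bx_S]$ is linear and $\bt_0$ is supported on $S$, Jensen's inequality given $(y,\bx_S)$ shows that some minimizer is supported on $S$. If $\bx$ is Gaussian, conditioning on $(y,\bx^\top\bt_0)$ shows in the same way that $\bt=\pm\bt_0$. The bound $\|\bt-\bt_0\|_2\le C\eta$ fixes the sign.
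\end{proof}

\end{document}
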